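\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Sg}{\mathcal S_g}
\newcommand{\Sh}{\widehat{\mathcal S}_{\theta,\Lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opn}[1]{\|#1\|_{H^{s-1+\gamma}\to H^{s+1}}}

\title{A Direct Proof of the Sobolev Approximation Theorem for Gauge-Equivariant Intrinsic Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated spectral multipliers are natural surrogates for the solution operators of elliptic equations on manifolds. The main approximation theorem of Cheng (2026) bounds their error, for the shifted Hodge Laplacian on $1$-forms, by the sum of a truncation term and a multiplier term. Its proof splits the error into two operators and estimates them in separate lemmas. We prove the theorem directly, with two scalar inequalities and one sum. The hypotheses are unchanged and the conclusion is stronger: a maximum replaces the sum of the two terms, and the multiplier term carries a smaller power of the cutoff. The same computation gives the error exactly, from which we deduce that the resulting exponents are optimal.
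\end{abstract}

\section{Introduction}

Many computations with partial differential equations require the same solution operator to be applied to a large number of inputs. Neural operators are trained to replace it with a cheaper map. One common design, used in the layers of the Fourier Neural Operator \cite{Li}, retains finitely many frequencies and learns how to act on each of them. For linear operators with a known eigenbasis, de Hoop, Kovachki, Nelsen and Stuart \cite{deHoop} treat learning as the statistical estimation of a sequence of eigenvalues.

In a geometric setting, Cheng \cite{Cheng} introduced Gauge-Equivariant Intrinsic Neural Operators, whose spectral layers $\Sh$ apply a learned function $m_\theta$ to the Hodge Laplacian $\Delta_H$ up to a cutoff $\Lambda$. The target is the resolvent $\Sg=(\Delta_H+\alpha I)^{-1}$. The Main Approximation Theorem of that paper \cite[Section 4.5, Theorem 4.4]{Cheng} asserts that, for all $s\in\mathbb R$ and $\alpha,\gamma,\Lambda>0$,
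\begin{equation}\label{eq:cheng}
\opn{\Sg-\Sh}\le C_\alpha(1+\Lambda)^{-\gamma/2}+(1+\Lambda)\,\eps_\Lambda(\theta).
\end{equation}
Here $\eps_\Lambda(\theta)$ is the uniform error of the multiplier on $[0,\Lambda]$, and one may take $C_\alpha=\max\{1,\alpha^{-1}\}$.

The proof in \cite{Cheng}, which is the only one we know of, decomposes the error operator into a truncation bias and a multiplier error. Lemma 4.2 there bounds the first on $H^{s-1+\gamma}$, and Lemma 4.3 bounds the second on $H^{s-1}$. A Sobolev embedding brings the two bounds to a common domain, and the triangle inequality combines them.

In this note we estimate the error without decomposing it. We show that: (i) a single sum proves a strengthening of \eqref{eq:cheng}, with no auxiliary lemma, embedding or triangle inequality (Theorem \ref{thm:main}); (ii) the same sum evaluates the operator norm (Corollary \ref{cor:exact}); and (iii) the strengthened bound has the correct order on every closed manifold (Proposition \ref{prop:sharp}). The proof of \eqref{eq:cheng} is complete at the end of Section \ref{sec:proof}.

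The ingredients are classical. The norm of a diagonal operator is the supremum of the moduli of its entries \cite{Halmos}, and our computation contains the one-line proof of this fact. Reducing an error bound to a weighted scalar bound is routine in regularization theory \cite{Engl}, and the truncation term is the familiar error of spectral cut-off (see, e.g., \cite[Section 3.2]{Andreev}). The way we factor the Sobolev weight appears, for the high modes, in the proof of \cite[Lemma 4.2]{Cheng}. Our contribution is the observation that this factorization, applied to the whole error, makes the rest of that proof unnecessary and gives the sharp bound.

\section{Setting and Operators}

\subsection{Spectral Sobolev Spaces}

Let $(\mathcal M,g)$ be a compact smooth Riemannian manifold without boundary, of dimension $d\ge1$. As in \cite{Cheng}, fix an orthonormal basis $\{\psi_k\}_{k\ge0}$ of the square-integrable $1$-forms such that
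\[
\Delta_H\psi_k=\lambda_k\psi_k,\qquad 0\le\lambda_0\le\lambda_1\le\cdots\to\infty .
\]
For $r\in\mathbb R$, the Sobolev space $H^r$ consists of the series $f=\sum_k f_k\psi_k$ for which
\begin{equation}\label{eq:norm}
\|f\|_{H^r}^2:=\sum_{k\ge0}(1+\lambda_k)^r|f_k|^2
\end{equation}
is finite. These are the norms in which \eqref{eq:cheng} is stated \cite[equation (4.3)]{Cheng}.

\subsection{The Resolvent and Its Truncated Approximation}

Fix $\alpha>0$ and write $m_\star(\lambda)=(\lambda+\alpha)^{-1}$. Given $\Lambda>0$ and an arbitrary function $m_\theta:[0,\Lambda]\to\mathbb R$, the target and its approximation are
\begin{equation}\label{eq:operators}
\Sg f=\sum_{k\ge0}m_\star(\lambda_k)f_k\psi_k,
\qquad
\Sh f=\sum_{\lambda_k\le\Lambda}m_\theta(\lambda_k)f_k\psi_k .
\end{equation}
Throughout, we put
\[
\eps_\Lambda(\theta):=\sup_{0\le\lambda\le\Lambda}|m_\theta(\lambda)-m_\star(\lambda)|,
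\qquad
C_\alpha:=\max\{1,\alpha^{-1}\}.
\]

\section{Approximation in Sobolev Operator Norm}

This section proves the approximation theorem from the definitions \eqref{eq:norm} and \eqref{eq:operators} alone.

\subsection{Main Approximation Theorem (Maximum Form)}\label{sec:proof}

\begin{theorem}[Sobolev approximation of the resolvent]\label{thm:main}
Let $s\in\mathbb R$ and $\alpha,\gamma,\Lambda>0$, and set $\beta:=\max\{0,1-\gamma/2\}$. For every multiplier $m_\theta$,
\begin{equation}\label{eq:main}
\opn{\Sg-\Sh}\le B:=\max\Big\{C_\alpha(1+\Lambda)^{-\gamma/2},\ (1+\Lambda)^{\beta}\eps_\Lambda(\theta)\Big\}.
\end{equation}
In particular, since $\beta<1$, inequality \eqref{eq:cheng} holds.
\end{theorem}

\begin{proof}
By \eqref{eq:operators}, the operator $\Sg-\Sh$ multiplies each coefficient $f_k$ by a number $e_k$. Put
\begin{equation}\label{eq:weights}
w_k:=(1+\lambda_k)^{1-\gamma/2}|e_k|.
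\end{equation}
If $\lambda_k\le\Lambda$, then $e_k=m_\star(\lambda_k)-m_\theta(\lambda_k)$, so $w_k\le(1+\Lambda)^\beta\eps_\Lambda(\theta)$. If $\lambda_k>\Lambda$, then $e_k=(\lambda_k+\alpha)^{-1}\le C_\alpha(1+\lambda_k)^{-1}$, so $w_k\le C_\alpha(1+\Lambda)^{-\gamma/2}$. Thus $w_k\le B$ for all $k$, and every $f\in H^{s-1+\gamma}$ satisfies
\begin{equation}\label{eq:sum}
\|(\Sg-\Sh)f\|_{H^{s+1}}^2
=\sum_{k\ge0}w_k^2\,(1+\lambda_k)^{s-1+\gamma}|f_k|^2
\le B^2\|f\|_{H^{s-1+\gamma}}^2 .
\end{equation}
This is \eqref{eq:main}.
\end{proof}

\subsection{The Exact Error}

\begin{corollary}[Value of the operator norm]\label{cor:exact}
With $w_k$ as in \eqref{eq:weights},
\[
\opn{\Sg-\Sh}=\sup_{k\ge0}w_k .
\]
\end{corollary}

\begin{proof}
The equality in \eqref{eq:sum} bounds the norm above by $\sup_k w_k$. With $f=\psi_k$, it bounds the norm below by $w_k$.
\end{proof}

\subsection{Discussion and Consequences}

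\begin{enumerate}[label=(\roman*)]
\item \emph{Why the bound improves.} Two of the omitted steps lose information. The triangle inequality ignores that the low and high modes are orthogonal in both the domain and the range, and so it yields a sum where a maximum suffices. The embedding $H^{s-1+\gamma}\hookrightarrow H^{s-1}$ discards the extra smoothness of the input on the low modes, and so it yields $1+\Lambda$ in place of $(1+\Lambda)^\beta$.

\item \emph{Necessity of the scalar estimates.} The inequality $w_k\le B$ is exactly the assertion of the theorem for the input $\psi_k$. The proof therefore uses no intermediate statement: it checks the theorem on the basis and sums.

\item \emph{The constant.} No smaller constant depending only on $\alpha$ can replace $C_\alpha$. Suppose that $C$ does, take $m_\theta=m_\star$, and let $\Lambda$ increase to a positive eigenvalue $\lambda_k$ from below. Corollary \ref{cor:exact} gives $C\ge(1+\lambda_k)/(\alpha+\lambda_k)$. Rescaling $g$ places $\lambda_k$ anywhere in $(0,\infty)$, so $C\ge C_\alpha$.
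\end{enumerate}

\section{Sharpness of the Approximation Bound}

This section shows that the powers of $1+\Lambda$ in \eqref{eq:main} are optimal. It is not needed for Theorem \ref{thm:main}. We use one external result, Weyl's law for Laplace-type operators on vector bundles over a closed manifold \cite[Chapter 2]{BGV}. For $\Delta_H$ it gives a constant $c=c(\mathcal M,g)>0$ such that
\begin{equation}\label{eq:weyl}
N(t):=\#\{k:\lambda_k\le t\}\sim c\,t^{d/2}\qquad(t\to\infty).
\end{equation}
For a tolerance $\eps\ge0$, let $E(\Lambda,\eps)$ be the supremum of $\opn{\Sg-\Sh}$ over all functions $m_\theta$ with $\eps_\Lambda(\theta)\le\eps$.

\begin{proposition}[Worst-case error at a given tolerance]\label{prop:sharp}
Fix $(\mathcal M,g)$, $s$, $\alpha$ and $\gamma$. Put $\kappa=1$ if $\gamma\le2$, and $\kappa=(1+\lambda_0)^{1-\gamma/2}$ if $\gamma>2$. As $\Lambda\to\infty$, uniformly in $\eps\ge0$,
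\[
E(\Lambda,\eps)=(1+o(1))\max\Big\{(1+\Lambda)^{-\gamma/2},\ \kappa(1+\Lambda)^\beta\eps\Big\}.
\]
\end{proposition}

\begin{proof}
Let $\Lambda>\lambda_0$. The admissible choice $m_\theta=m_\star+\eps$ maximizes all the $w_k$ simultaneously. By Corollary \ref{cor:exact}, $E(\Lambda,\eps)=\max\{T_\Lambda,\eps P_\Lambda\}$, where
\[
T_\Lambda:=\sup_{\lambda_k>\Lambda}\frac{1+\lambda_k}{\alpha+\lambda_k}(1+\lambda_k)^{-\gamma/2},
\qquad
P_\Lambda:=\max_{\lambda_k\le\Lambda}(1+\lambda_k)^{1-\gamma/2}.
\]
Let $\lambda^-$ be the largest eigenvalue not exceeding $\Lambda$, and let $\lambda^+$ be the smallest eigenvalue exceeding $\Lambda$. For each fixed $\eta\in(0,1)$, \eqref{eq:weyl} gives $N((1-\eta)\Lambda)<N(\Lambda)<N((1+\eta)\Lambda)$ once $\Lambda$ is large. Hence $\lambda^\pm/\Lambda\to1$.

The ratio $(1+\lambda)/(\alpha+\lambda)$ tends to $1$ uniformly over $\lambda>\Lambda$, so
\[
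T_\Lambda\sim(1+\lambda^+)^{-\gamma/2}\sim(1+\Lambda)^{-\gamma/2}.
\]
If $\gamma\le2$, then $P_\Lambda=(1+\lambda^-)^\beta\sim(1+\Lambda)^\beta$. If $\gamma>2$, then $P_\Lambda=\kappa$ and $\beta=0$. Neither $T_\Lambda$ nor $P_\Lambda$ depends on $\eps$, which gives the uniformity.
\end{proof}

\paragraph{Discussion.}
A tolerance $\eps=\eps(\Lambda)$ guarantees convergence for all admissible multipliers if and only if $\eps=o(\Lambda^{-\beta})$. It guarantees the full rate $O(\Lambda^{-\gamma/2})$ if and only if $\eps=O(\Lambda^{-\max\{1,\gamma/2\}})$. To draw these conclusions from \eqref{eq:cheng}, one would need $\eps=o(\Lambda^{-1})$ and $\eps=O(\Lambda^{-1-\gamma/2})$, respectively.

\section{Conclusion}

The Main Approximation Theorem of \cite{Cheng} follows, for its full range of parameters, by bounding the error on each eigenform and summing once. This argument also gives the exact error and the optimal dependence on the cutoff. Like the original theorem, it concerns the linear spectral layer on a fixed geometry. The results of \cite{Cheng} on metric perturbations and discretization are separate statements and are not treated here.

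\end{document}
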